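# A Smooth Coercive Energy Without Critical Points: Nonexistence for Variational Inequalities with a Nonconvex Superpotential

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a coercive variational problem with a smooth nonconvex superpotential may have no equilibrium, stable or unstable. Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, $n\ge2$, let $m\ge n^2+7n+4$, and let $f\in\mathbb R^m$ be a nonzero constant load. We construct a smooth function $V$, bounded together with all its derivatives and arbitrarily small in the $C^1$ norm, such that
$$\int_\Omega\Big(\tfrac12|\nabla U|^2+V(\nabla U)-f\cdot U\Big)\,dx$$
has no critical point in $H_0^1(\Omega;\mathbb R^m)$. The associated variational and hemivariational inequalities therefore have no solution. From every initial point, the projection iteration with a small fixed step and the gradient flow stay bounded, but have no accumulation point in norm.

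## 1. Introduction

Existence theorems for variational inequalities usually assume that the principal part of the operator is monotone and that any nonmonotone part is compact or sufficiently small; see [11, 14]. A nonconvex constitutive law need not meet either requirement, because it acts directly on the strain or the stress.

In 1992, Panagiotopoulos and Stavroulakis [15] derived inequality problems for elastoplastic bodies with nonconvex superpotentials. In 2000, Cho, He, Cao and Huang [6] took this model as the motivating example for a class of implicit quasivariational inequalities, which they studied without compactness by a projection method. Their existence theorem assumes strong monotonicity, so it does not cover a general nonconvex law. This leaves a basic question, already when the law is smooth and there is no yield constraint: *does a coercive superpotential always admit an equilibrium?*

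For quasiconvex superpotentials with standard growth, a minimizer provides one [1]. Without quasiconvexity, minimizers can fail to exist [4]. However, the familiar examples have affine boundary data and no load, and the affine map is then an equilibrium. Other results suggest that equilibria should be plentiful. Friesecke and McLeod [9] showed, for a one-dimensional model, that viscoelastic motion can converge to an equilibrium although the energy has no minimizer. Müller and Šverák [13], and recently Liao and Yan [12], constructed large families of weak solutions by convex integration. In the opposite direction, every continuous function on a separable infinite-dimensional Hilbert space can be uniformly approximated by smooth functions without critical points [2]. That construction does not produce integral functionals.

In this paper, we answer the question negatively for systems with $m\ge n^2+7n+4$ components, on every smooth bounded domain of dimension $n\ge2$. The superpotential depends only on the gradient and is a smooth, $C^1$-small perturbation of $\frac12|P|^2$. The load is constant and the boundary values are zero (Theorem 4.2). To our knowledge, no smooth coercive integral functional with quadratic growth and no critical point was previously known. It follows that strong monotonicity cannot be replaced in [6] by coercivity and the existence of a potential. We do not settle the question for three-component displacements or for symmetric stresses.

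The proof has two parts. In Section 3, we construct an unsolvable problem that involves a few unknown real parameters. Its basic element is a nonlocal energy of the kind studied by Ball, Holmes, James, Pego and Swart [3]. We arrange that, as a periodic parameter varies, the energy has a nonnegative parameter derivative at every equilibrium, and a strictly positive one over more than half of the period. Two such elements remove the circle of minima of a radial potential in the plane, and a third removes its central maximum.

In Section 4, we turn this problem into an autonomous local one without creating critical points. This step uses the sup-convolution of Lasry and Lions [10], together with auxiliary fields whose Euler equations force the parameters to be exactly constant.

## 2. Preliminaries

Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^\infty$ boundary. We give $H=H_0^1(\Omega;\mathbb R^m)$ the inner product $\langle U,U'\rangle=\int_\Omega\nabla U\cdot\nabla U'$. The dot also denotes the Euclidean product of matrices. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives, and $B_s$ for the open ball of radius $s$ about the origin of $\mathbb R^n$.

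Given $V\in C_b^\infty(\mathbb R^{m\times n})$ and $f\in\mathbb R^m$, put
$$W(P)=\tfrac12|P|^2+V(P),\qquad J(U)=\int_\Omega\big(W(\nabla U)-f\cdot U\big)\,dx.$$
Define $T:H\to H$ by $\langle T(U),U'\rangle=\int_\Omega DW(\nabla U)\cdot\nabla U'$, and identify $f$ with the element of $H$ representing $U\mapsto\int_\Omega f\cdot U$. Our problem is to find $U\in H$ such that
$$\langle T(U)-f,\;U'-U\rangle\ge0\qquad\text{for all }U'\in H.\tag{2.1}$$
The potential operator $T$ is Lipschitz continuous with constant $\beta=1+\sup|D^2V|$. It is coercive, since $\|T(U)-U\|\le|\Omega|^{1/2}\sup|DV|$.

**Other forms of the problem (2.1).**

(I) The solutions of (2.1) are the critical points of $J$, that is, the weak solutions of
$$-\operatorname{div}DW(\nabla U)=f\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega.\tag{2.2}$$

(II) Since $W$ is smooth, its Clarke subdifferential is $\{DW\}$. Thus (2.1) is also the hemivariational inequality with superpotential $W$.

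(III) Let $n=2$ and let $\Omega$ be simply connected. Rotating the rows of $\nabla U$ through a right angle maps $H$ isometrically onto the space $Z$ of square integrable, divergence-free $m\times2$ fields with zero normal trace. Then (2.1) becomes the problem of finding $\sigma\in Z$ with
$$\langle D\widetilde W(\sigma),\tau-\sigma\rangle_{L^2}\ge\langle\widetilde f,\tau-\sigma\rangle_{L^2}\qquad\text{for all }\tau\in Z,$$
where $\widetilde W$ and $\widetilde f$ are the transformed superpotential and load. This has the form of the stress problem in [6, Example 2.1], for generalized stresses and with no yield constraint.

We shall derive the unsolvability of (2.1) from that of the following problem.

**Definition 2.1.** A pair $(\Phi,F)$ is *admissible* if:

(i) $\Phi:\mathbb R^{N\times n}\to\mathbb R$ differs by a $C_b^\infty$ function from $\frac12\sum_ic_i|P_i|^2$, where the $P_i$ are the rows of $P$ and $c_i>0$;

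(ii) $F=F(x,\mu,P)$ belongs to $C_b^\infty(\mathbb R^n\times\mathbb R^k\times\mathbb R^{N\times n})$, vanishes for $|x|\ge\frac14$, and satisfies $D_\mu^2F\le\frac12I$.

The *auxiliary problem* on a bounded domain $\Omega'$ is to find $\mu\in\mathbb R^k$ and $u\in H_0^1(\Omega';\mathbb R^N)$ such that
$$\operatorname{div}\big[D\Phi(\nabla u)+\partial_PF(x,\mu,\nabla u)\big]=0,\qquad \mu=\operatorname{av}\big[\partial_\mu F(x,\mu,\nabla u)\big].\tag{2.3}$$
Here $\operatorname{av}$ is the mean value over the domain. All differential equations are understood weakly.

For $L>0$, fix a smooth nondecreasing function $\Gamma_L$ on $[0,\infty)$ that vanishes on $[0,L]$ and satisfies $\Gamma_L'(s)=s$ for $s\ge L+1$. For a vector or matrix $P$, write $\Gamma_L(P)=\Gamma_L(|P|)$. Then $\Gamma_L(P)-\frac12|P|^2\in C_b^\infty$.

**Lemma 2.2.** *Given $L,C,q>0$, there is $\gamma>0$ with the following property. Suppose that $|P_0|\le L$, that $|R|\le C(1+|P|)$, and that $R=0$ if $|P|\le L+1$. Then*
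$$\big(\gamma D\Gamma_L(P)+R\big)\cdot(P-P_0)\ge q(1+|P|^2)\,\mathbf 1_{\{|P|>L+1\}}.$$

*Proof.* We have $D\Gamma_L(P)\cdot(P-P_0)\ge\Gamma_L'(|P|)(|P|-L)\ge0$. For $|P|>L+1$, this is at least $|P|^2/(L+1)$, while $|R\cdot(P-P_0)|\le4C|P|^2$. Take $\gamma=(L+1)(4C+2q)$. ∎

**Lemma 2.3.** *Let $B$ be a ball, $v\in H^1(B;\mathbb R^n)$ and $\lambda=\frac1n\operatorname{div}v$. If $\lambda_B$ is the mean of $\lambda$ over $B$, then*
$$\|\lambda-\lambda_B\|_{L^2(B)}\le C_B\|\nabla v-\lambda I\|_{L^2(B)}.$$

*Proof.* Put $R_{ji}=\partial_iv_j-\lambda\delta_{ij}$. For each $i$, choose $j\ne i$. Then $\partial_i\lambda=\partial_jR_{ji}-\partial_iR_{jj}$, without summation. Now apply the Nečas inequality $\|\lambda-\lambda_B\|_{L^2}\le C\|\nabla\lambda\|_{H^{-1}}$ [16, Chapter I, Proposition 1.2]. ∎

**Lemma 2.4** [7]. *If $g\in C^\infty(\overline\Omega)$ and $\int_\Omega g=0$, then $g=\operatorname{div}\varphi$ for some $\varphi\in C^1(\overline\Omega;\mathbb R^n)$ vanishing on $\partial\Omega$.*

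## 3. Construction of an Unsolvable Auxiliary Problem

Throughout this section, $B_1\subset\Omega$, and $\Omega'=\Omega+c$ is any translate with $|c|\le\frac14$. Thus $B_{3/4}\subset\Omega'$. None of our choices will depend on $c$.

Choose $\chi\in C_c^\infty(B_{1/8})$ with $\chi\ge0$ and $\operatorname{av}[\chi]=1$. Choose $v_0\in C_c^\infty(B_{1/2};\mathbb R^n)$ with $v_0(x)=x$ on $B_{1/4}$. We also fix smooth functions on $\mathbb R$ as follows:

- $\alpha\ge0$ is supported in $[-6,2]$, with $\alpha'>0$ on $(-6,1]$. We put $r=\alpha^2$.
- $\varepsilon\ge0$ is supported in $[0,4]$, with $\varepsilon(t)=\exp(-t^{-4})$ on $(0,3]$.
- $\psi(0)=\psi'(0)=0$, and $\psi''(s)=\exp(-s^{-6})$ for $s\ne0$. In particular, $\psi'$ is strictly increasing.
- $\kappa\in C_b^\infty$ satisfies $0\le\kappa'\le1$, and $\kappa(s)=s$ on $[-1,1]$.

For $t\le0$, let $g_t=0$. For $t>0$, let
$$\widetilde g_t(x)=t\chi(x)\sin(x_1/t),\qquad g_t=\frac{\alpha(t)\,\widetilde g_t}{\big(\operatorname{av}[\chi(\partial_1\widetilde g_t)^2]\big)^{1/2}}.$$
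The denominator is positive. Otherwise $\partial_1\widetilde g_t$ would vanish everywhere, because $\nabla\chi=0$ on $\{\chi=0\}$, and this is impossible for a nonzero compactly supported function. As $t\downarrow0$, the square of the denominator tends to $\frac12\operatorname{av}[\chi^3]>0$. Direct differentiation therefore gives, for $t>0$,
$$\operatorname{av}[\chi(\partial_1g_t)^2]=r(t),\quad |\nabla g_t|\le C,\quad|\partial_2g_t|\le Ct,\quad|\partial_t\nabla g_t|\le Ct^{-2}.\tag{3.1}$$

Fix $L$ at least as large as $\sup_{t,x}|\nabla g_t|$ and $5\sup|\nabla v_0|$, and write $\Gamma=\Gamma_L$. Let $\theta$ be a smooth radial cutoff, on vectors or matrices, with $0\le\theta\le1$, equal to $1$ for $|P|\le L+1$ and to $0$ for $|P|\ge L+2$. For $p\in\mathbb R^n$ and $t,\rho\in\mathbb R$, define
$$\Phi_0(p)=\gamma_1\Gamma(p)+\theta(p)\psi(p_2),$$
$$\begin{aligned}E_0(x,t,\rho,p)={}&\chi\,\kappa(\rho)\big(\theta(p)p_1^2-r(t)\big)\\&+\theta(p)\Big[\chi\,\varepsilon(t)(p_1-\partial_1g_t)^2-\psi(\partial_2g_t)-\psi'(\partial_2g_t)(p_2-\partial_2g_t)\Big].\end{aligned}$$
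The constant $\gamma_1$ is chosen in Lemma 3.1.

As $t\downarrow0$, each derivative of $g_t(x)$ in $(x,t)$ grows at most like a power of $1/t$. Each $\varepsilon^{(i)}(t)$ and each $\psi^{(i)}(\partial_2g_t)$ is $O(t^j)$ for every $j$. Hence $E_0$ is smooth across $t=0$, and $E_0\in C_b^\infty$. It vanishes for $x\notin\operatorname{supp}\chi$.

For $t\le-6$ and for $t\ge4$, we have $E_0=\chi\kappa(\rho)\theta(p)p_1^2$. From now on, we replace $E_0$ by the smooth function with period $10$ in $t$ that agrees with it for $t\in[-6,4]$.

**Lemma 3.1.** *There are $\gamma_1,c_1>0$ and $t_*\in(0,1]$ such that the following holds for each $t_0\in(0,t_*]$ and all sufficiently small $\delta>0$, depending on $t_0$. Suppose that $t\in(-6,4]$, $\rho\in\mathbb R$ and $w\in H_0^1(\Omega')$ satisfy*
$$\operatorname{div}\big[D\Phi_0(\nabla w)+\partial_pE_0(x,t,\rho,\nabla w)\big]=0,\qquad\rho=\delta\operatorname{av}[\partial_\rho E_0(x,t,\rho,\nabla w)].\tag{3.2}$$
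*Put $\tau=\operatorname{av}[\partial_tE_0(x,t,\rho,\nabla w)]$. Then:*

(i) *if $-6<t\le0$, then $\tau>0$;*

(ii) *if $0<t\le t_0$, then either $\tau=0$ or $\tau\ge c_1\varepsilon(t)$;*

(iii) *if $t_0<t\le4$, then $\tau=0$.*

*Proof.* We require $\delta\sup|\partial_\rho E_0|\le1$ and $\delta\max r<\varepsilon(t_0)$. Write $p=\nabla w$ and $d=p-\nabla g_t$. Then $|\rho|\le1$, so the second equation in (3.2) reads
$$\rho=\delta\big(\operatorname{av}[\chi\theta(p)p_1^2]-r(t)\big)\ge-\delta r(t).\tag{3.3}$$

Replacing $\theta$ by $1$ changes the $p$-gradient of $\Phi_0+E_0$ by a term that vanishes for $|p|\le L+1$ and is bounded by $C(1+|p|)$, uniformly in $(x,t,\rho)$. Choose $\gamma_1$ by Lemma 2.2 with $q=\sup\chi$. Testing (3.2) with $w-g_t$ gives
$$0\ge2\operatorname{av}\big[\chi(\rho p_1d_1+\varepsilon(t)d_1^2)\big]+\mathcal D+qS,\tag{3.4}$$
where
$$\mathcal D=\operatorname{av}\big[(\psi'(p_2)-\psi'(\partial_2g_t))d_2\big]\ge0,\qquad S=\operatorname{av}\big[(1+|p|^2)\mathbf 1_{\{|p|>L+1\}}\big].$$
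If $\mathcal D=0$, then $\partial_2(w-g_t)=0$, and the zero boundary values force $w=g_t$.

Suppose first that $-6<t\le0$. Then $g_t=0$, $\varepsilon(t)=0$ and $\tau=-\rho r'(t)$. If $\rho\ge0$, then (3.4) gives $\mathcal D=0$, so $w=0$. By (3.3), $\rho=-\delta r(t)<0$, a contradiction. Thus $\rho<0$, which proves (i).

Now let $0<t\le4$. We have
$$\partial_tE_0=-\chi\rho r'+\theta(p)\Big[\chi\big(\varepsilon'd_1^2-2\varepsilon d_1\,\partial_t\partial_1g_t\big)-\psi''(\partial_2g_t)\,(\partial_t\partial_2g_t)\,d_2\Big].\tag{3.5}$$
Use $2p_1d_1=d_1^2+p_1^2-(\partial_1g_t)^2$ in (3.4). By (3.1), (3.3) and $|\rho|\le1$,
$$\rho\operatorname{av}\big[\chi(p_1^2-(\partial_1g_t)^2)\big]=\frac{\rho^2}\delta+\rho\operatorname{av}[\chi(1-\theta)p_1^2]\ge\frac{\rho^2}\delta-qS.$$
Consequently,
$$0\ge(\rho+2\varepsilon(t))\operatorname{av}[\chi d_1^2]+\frac{\rho^2}\delta+\mathcal D.$$
If $\rho\ge-2\varepsilon(t)$, it follows that $\rho=0$ and $w=g_t$. Then $\tau=0$ by (3.5).

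This case always occurs when $t>t_0$. For $t_0<t\le2$, (3.3) gives $\rho>-\varepsilon(t_0)\ge-\varepsilon(t)$. For $2\le t\le4$, it gives $\rho\ge0$. This proves (iii).

It remains to treat $0<t\le t_0$ and $\rho<-2\varepsilon(t)$. Since $\varepsilon'=4t^{-5}\varepsilon$, (3.1) gives
$$\varepsilon'd_1^2-2\varepsilon d_1\,\partial_t\partial_1g_t\ge-\frac{\varepsilon^2}{\varepsilon'}|\partial_t\partial_1g_t|^2\ge-Ct\,\varepsilon(t).$$
Also, $|d_2|\le2L+2$ wherever $\theta(p)\neq0$. Hence
$$\tau\ge2\varepsilon(t)r'(t)-Ct\,\varepsilon(t)-Ct^{-2}\exp\big(-(Ct)^{-6}\big),$$
with $C$ independent of $t_0$, $\delta$ and the solution. The last two terms are $o(\varepsilon(t))$ as $t\downarrow0$. Thus (ii) holds with $c_1=\min_{[0,1]}r'>0$, provided $t_*$ is small enough. ∎

We next couple three copies of (3.2) to a parameter $y\in\mathbb R^2$. Choose $G$ on $[0,\infty)$ such that $G(|y|)\in C_b^\infty(\mathbb R^2)$ and
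$$G'(s)=-\varepsilon(s)^2\ \text{ on }[0,\tfrac12],\qquad G'<0\ \text{ on }(0,2),\qquad G'>0\ \text{ on }(2,\infty).$$
Let $\omega_1=\omega_2$ be a smooth function supported in $\{1\le|y|\le3\}$ and equal to $1$ on $\{\frac32\le|y|\le\frac52\}$. Let $\omega_3$ be a smooth function supported in $\{|y|\le\frac12\}$ and equal to $1$ on $\{|y|\le\frac14\}$. Put
$$t_1(y)=\frac5\pi\arg y,\qquad t_2(y)=t_1(y)+5,\qquad t_3(y)=y_1.$$
For $\rho\in\mathbb R^3$ and $p=(p^1,p^2,p^3)\in\mathbb R^{3\times n}$, define
$$E(x,y,\rho,p)=k_1\chi(x)G(|y|)+\sum_{i=1}^3\omega_i(y)E_0\big(x,t_i(y),\rho_i,p^i\big).$$
By periodicity, $E$ is well defined and belongs to $C_b^\infty$. Choose $k_1>0$ so large that
$$k_1|G'(s)|>\sup\Big|\partial_y\sum_i\omega_i(y)E_0\big(x,t_i(y),\rho_i,p^i\big)\Big|\quad\text{for }s\in[\tfrac14,\tfrac32]\cup[\tfrac52,3].\tag{3.6}$$
Then fix $t_0\in(0,t_*]$ with
$$k_1\varepsilon(t_0)<c_1.\tag{3.7}$$
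Finally, fix $\delta>0$ so small that Lemma 3.1 applies and
$$\delta\sup|\partial_yE|\le1,\qquad\delta D^2_{(y,\rho)}E\le\tfrac14I.\tag{3.8}$$

**Lemma 3.2.** *Suppose that $y\in\mathbb R^2$, $\rho\in\mathbb R^3$ and $w\in H_0^1(\Omega';\mathbb R^3)$ satisfy*
$$\operatorname{div}\big[D\Phi_0(\nabla w_i)+\partial_{p^i}E\big]=0\quad(i=1,2,3),\qquad\rho=\delta\operatorname{av}[\partial_\rho E],$$
*where the derivatives of $E$ are evaluated at $(x,y,\rho,\nabla w)$. Then $\xi=\operatorname{av}[\partial_yE]$ is nonzero. If $|y|>3$, then $\xi$ is a positive multiple of $y$.*

*Proof.* For $|y|>3$, we have $\xi=k_1G'(|y|)y/|y|$. For $|y|\in[\frac14,\frac32]\cup[\frac52,3]$, the conclusion follows from (3.6). In each remaining case, every $\omega_i$ is identically $0$ or $1$ near $y$. When it is $1$, the triple $(t_i(y),\rho_i,w_i)$ satisfies (3.2), and we write $\tau_i$ for the corresponding number in Lemma 3.1.

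Let $\frac32<|y|<\frac52$. Differentiating in the angular direction gives
$$\xi\cdot(-y_2,y_1)=\frac5\pi(\tau_1+\tau_2).$$
Both $\tau_i$ are nonnegative. At least one of $t_1$ and $t_1+5$ lies in $(-6,0]$ modulo $10$, so at least one $\tau_i$ is positive. Hence $\xi\ne0$.

Let $|y|<\frac14$. Then
$$\xi=-k_1\varepsilon(|y|)^2\frac y{|y|}+(\tau_3,0),$$
where the first term is zero at $y=0$. Suppose that $\xi=0$. Then $y_2=0$. If $y_1\le0$, Lemma 3.1(i) gives $\xi_1\ge\tau_3>0$, a contradiction. If $y_1>0$, then $\tau_3=k_1\varepsilon(y_1)^2>0$. Parts (ii) and (iii) of Lemma 3.1 now give $y_1\le t_0$ and $k_1\varepsilon(y_1)\ge c_1$. This contradicts (3.7). ∎

The auxiliary problem contains the equation $\mu=\operatorname{av}[\partial_\mu F]$, whereas Lemma 3.2 excludes the equation $\operatorname{av}[\partial_yE]=0$. Two further vector fields will cancel the unwanted term $y$.

**Lemma 3.3.** *There is an admissible pair $(\Phi,F)$, with $k=5$ and $N=2n+3$, for which (2.3) has no solution on any $\Omega'=\Omega+c$ with $|c|\le\frac14$.*

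*Proof.* Write $\mu=(y,\rho)$ and $P=(p,Q^1,Q^2)$, where $p\in\mathbb R^{3\times n}$ and $Q^i\in\mathbb R^{n\times n}$. Put $\lambda_i=\frac1n\operatorname{tr}Q^i$.

Choose a nonnegative $\chi_0\in C_c^\infty(B_{1/4})$ equal to $1$ on $B_{1/8}$. By Lemma 2.3, there is $k_2>0$ such that
$$\operatorname{av}\big[\chi(\lambda-\operatorname{av}[\chi\lambda])^2\big]\le2k_2\operatorname{av}\big[\chi_0|\nabla v-\lambda I|^2\big]\tag{3.9}$$
for every $v\in H^1(\Omega';\mathbb R^n)$, where $\lambda=\frac1n\operatorname{div}v$. Let $\kappa_R(s)=R\kappa(s/R)$, where $R\ge L+3$ is so large that $(L+2)\sup\chi\,\sup|\kappa_R''|\le\frac14$. Define
$$F=\delta E+\sum_{i=1}^2\theta(Q^i)\Big[k_2\chi_0|Q^i-\lambda_iI|^2+\chi\big(\kappa_R(y_i)\lambda_i-\tfrac12\lambda_i^2\big)\Big],$$
$$\Phi=\delta\sum_{i=1}^3\Phi_0(p^i)+\gamma_2\sum_{i=1}^2\Gamma(Q^i).$$
By (3.8), this pair is admissible for every $\gamma_2>0$. We choose $\gamma_2$ below, using only constants already fixed.

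Suppose that $\mu=(y,\rho)$ and $u=(w,v^1,v^2)$ solve (2.3). The equations for $w$ and $\rho$ are those of Lemma 3.2. The equations for $y$ are
$$y_i=\delta\xi_i+\kappa_R'(y_i)\widetilde\lambda_i,\qquad\text{where }\ \widetilde\lambda_i=\operatorname{av}[\chi\theta(\nabla v^i)\lambda_i].$$
Since $|\widetilde\lambda_i|\le L+2$ and $|\delta\xi_i|\le1$, we have $|y_i|\le L+3\le R$. Hence $\kappa_R(y_i)=y_i$ and
$$y_i-\widetilde\lambda_i=\delta\xi_i.\tag{3.10}$$

Fix $i$ and omit it from the notation for the moment. For $|\ell|\le5$, test the equation for $v$ with $v-\ell v_0$. Recall that $|\ell\nabla v_0|\le L$, and that $\nabla v_0=I$ on $B_{1/4}$. As in Lemma 3.1, we use Lemma 2.2 to remove $\theta$. We choose $\gamma_2$ for the constant $q=(3L+13)\sup\chi$, and obtain
$$0\ge2k_2\operatorname{av}\big[\chi_0|\nabla v-\lambda I|^2\big]+\operatorname{av}\big[\chi(y-\lambda)(\lambda-\ell)\big]+qS,$$
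where $S=\operatorname{av}[(1+|\nabla v|^2)\mathbf 1_{\{|\nabla v|>L+1\}}]$. With $\bar\lambda=\operatorname{av}[\chi\lambda]$, the middle term equals
$$(y-\bar\lambda)(\bar\lambda-\ell)-\operatorname{av}[\chi(\lambda-\bar\lambda)^2].$$
Thus (3.9) gives $(y-\bar\lambda)(\bar\lambda-\ell)+qS\le0$.

Put $s=\bar\lambda-\widetilde\lambda=\operatorname{av}[\chi(1-\theta)\lambda]$. Then $|s|\le S\sup\chi$, and Jensen's inequality gives $s^2\le S\sup\chi$. Therefore
$$(y-\bar\lambda)(\bar\lambda-\ell)=(y-\widetilde\lambda)(\widetilde\lambda-\ell)+s(y-2\widetilde\lambda+\ell)-s^2\ge(y-\widetilde\lambda)(\widetilde\lambda-\ell)-qS.$$
Restoring the index and using (3.10), we conclude that
$$\xi_i(\widetilde\lambda_i-\ell)\le0\qquad\text{for all }|\ell|\le5,\quad i=1,2.\tag{3.11}$$

By Lemma 3.2, some $\xi_i$ is nonzero. If $\xi_i>0$, then (3.11) gives $\widetilde\lambda_i\le-5$, so $y_i\le-4$. If $\xi_i<0$, it gives $y_i\ge4$. In both cases $|y|>3$ and $\xi_iy_i<0$. This contradicts the last assertion of Lemma 3.2. ∎

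## 4. Nonexistence and Nonconvergence Theorems

Our first theorem removes the unknown parameters and the dependence on $x$ from any admissible problem.

**Theorem 4.1.** *Let $B_1\subset\Omega$, let $(\Phi,F)$ be admissible, and let $m=N+n(n+k)$. There are $V\in C_b^\infty(\mathbb R^{m\times n})$ and a nonzero $f\in\mathbb R^m$ with the following property. If (2.1) has a solution, then (2.3) has a solution on $\Omega+c$ for some $|c|\le\frac14$.*

*Proof.* **Step 1: the integrand.** Let $\bar x$ be the centroid of $\Omega$. For $Y=(X,\mu)\in\mathbb R^n\times\mathbb R^k$, put
$$\widehat F(Y,P)=F(\bar x+X,\mu,P),\qquad b_0=\sup|\partial_Y\widehat F|.$$
Let $\mathsf M$ be the diagonal matrix with entries $M_j=M$ for $j\le n$ and $M_j=1$ for $n<j\le n+k$. Since $D^2_\mu F\le\frac12I$ and all second derivatives of $F$ are bounded, we can choose $M$ so that
$$\mathsf M-D_Y^2\widehat F\ge\tfrac14I,\qquad M\ge4b_0^2+1\ge4b_0.\tag{4.1}$$
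For $z\in\mathbb R^{n+k}$, define
$$F^\sharp(z,P)=\max_Y\Big\{z\cdot Y-\tfrac12Y\cdot\mathsf MY+\widehat F(Y,P)\Big\}.$$
The unique maximizer $Y=Y(z,P)$ satisfies
$$z=\mathsf MY-b,\qquad\text{where }b=\partial_Y\widehat F(Y,P).\tag{4.2}$$
By (4.1) and the implicit function theorem, $Y$ is smooth and all its derivatives of positive order are bounded. Moreover,
$$\partial_zF^\sharp=Y,\qquad\partial_PF^\sharp=\partial_P\widehat F(Y,P),$$
$$F^\sharp-\tfrac12z\cdot\mathsf M^{-1}z=\widehat F(Y,P)-\tfrac12b\cdot\mathsf M^{-1}b\in C_b^\infty.$$

For matrices $A_1,\dots,A_{n+k}\in\mathbb R^{n\times n}$, put $z_j=\operatorname{tr}A_j$ and $A_j^{\rm a}=\frac12(A_j-A_j^{T})$. With $\Lambda>0$ to be chosen, let
$$W(P,A)=\Phi(P)+F^\sharp(z,P)+\sum_{j=1}^{n+k}\frac1{M_j}\Big[2\Gamma_\Lambda(A_j^{\rm a})+\tfrac12\big(\operatorname{tr}(A_j^2)-z_j^2\big)\Big].$$
Since $\operatorname{tr}(A_j^2)+2|A_j^{\rm a}|^2=|A_j|^2$, the function $W$ differs by a $C_b^\infty$ function from
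$$\tfrac12\sum_ic_i|P_i|^2+\tfrac12\sum_jM_j^{-1}|A_j|^2.$$
For $u\in H_0^1(\Omega;\mathbb R^N)$ and $a_j\in H_0^1(\Omega;\mathbb R^n)$, consider
$$\int_\Omega\Big(W(\nabla u,\nabla a_1,\dots,\nabla a_{n+k})+\sum_{j=1}^n(a_j)_j\Big)\,dx.\tag{4.3}$$
After each component is multiplied by a suitable positive constant, (4.3) has the form $J$ with a nonzero constant load. It therefore suffices to study a critical point $(u,a)$ of (4.3).

**Step 2: the maximizer is harmonic.** Evaluate $z$, $Y$ and $b$ along the critical point, and put
$$h=(h^X,h^\mu)=Y-(x-\bar x,0),\qquad\nu_j=2M_j^{-1}D\Gamma_\Lambda\big((\nabla a_j)^{\rm a}\big).$$
These functions belong to $L^2$. Each $\nu_j$ is skew-symmetric and satisfies
$$\nu_j\cdot\nabla a_j\ge\Lambda|\nu_j|.\tag{4.4}$$
The integral of $\operatorname{tr}((\nabla a_j)^2)-(\operatorname{div}a_j)^2$ vanishes identically on $H_0^1$. Also, $\int_\Omega\varphi_j=-\int_\Omega(x_j-\bar x_j)\operatorname{div}\varphi$ for $\varphi\in H^1_0(\Omega;\mathbb R^n)$ and $j\le n$. Varying $a_j$ thus gives
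$$\int_\Omega\big(h_j\operatorname{div}\varphi+\nu_j\cdot\nabla\varphi\big)\,dx=0\qquad\text{for all }\varphi\in H_0^1(\Omega;\mathbb R^n).\tag{4.5}$$
Taking for $\varphi$ the gradient of a test function shows that $h_j$ is harmonic.

Let $\bar h=\operatorname{av}[h]$ and $\mathcal N=\sum_j\|\nu_j\|_{L^1(\Omega)}$. We claim that
$$\sup_{|x|\le3/4}|h(x)-\bar h|+\Big|\int_\Omega(x-\bar x)\cdot h^X\,dx\Big|\le C_0\mathcal N,\tag{4.6}$$
where $C_0$ depends only on $\Omega$ and $k$.

Indeed, Lemma 2.4 and (4.5) give $|\int_\Omega gh_j|\le C(g)\mathcal N$ for each $g\in C^\infty(\overline\Omega)$ with zero mean. The choices $g=x_j-\bar x_j$ bound the integral in (4.6). Next, let $\zeta\in C_c^\infty(B_{1/8})$ be radial with integral $1$. The mean value property gives $h=h*\zeta$ on $B_{7/8}$. Taking $g=\zeta-|\Omega|^{-1}$ yields $|h(0)-\bar h|\le C\mathcal N$. Finally, testing (4.5) with $\zeta(x-\cdot)$ times each coordinate vector yields $|\nabla h(x)|\le C\mathcal N$ for $|x|\le\frac34$. This proves (4.6).

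We now fix $\Lambda>C_0(M+b_0|\Omega|)$. This choice is independent of the critical point.

**Step 3: $h$ is constant.** Since $z_j=\operatorname{div}a_j$, we have $\int_\Omega z=0$. By (4.2),
$$z=\mathsf Mh+\big(M(x-\bar x),0\big)-b,\qquad\text{and hence}\qquad\mathsf M\bar h=\operatorname{av}[b].\tag{4.7}$$
Write $\bar h=(c,\bar\mu)$. Then $|c|\le b_0/M\le\frac14$.

Take $\varphi=a_j$ in (4.5) and sum over $j$. Using $\int_\Omega z=0$, (4.4) and (4.7), we obtain
$$0\ge\int_\Omega\Big[(h-\bar h)\cdot\mathsf M(h-\bar h)-b\cdot(h-\bar h)\Big]dx+M\int_\Omega(x-\bar x)\cdot h^X\,dx+\Lambda\mathcal N.\tag{4.8}$$

The expression in square brackets is nonnegative for $|x|>\frac34$. This is clear where $b=0$. Where $b\ne0$, the support condition on $F$ gives $|x+h^X|=|\bar x+X|\le\frac14$, so $|h^X-c|\ge\frac14$. At such points, (4.1) implies
$$|b\cdot(h-\bar h)|\le4b_0|h^X-c|\,|h-\bar h|\le4b_0^2|h^X-c|^2+|h-\bar h|^2\le(h-\bar h)\cdot\mathsf M(h-\bar h).$$
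For $|x|\le\frac34$, the same expression is at least $-b_0C_0\mathcal N$, by (4.6). Thus (4.8) gives
$$0\ge\big(\Lambda-C_0(M+b_0|\Omega|)\big)\mathcal N,$$
and so $\mathcal N=0$. By (4.5) and the connectedness of $\Omega$, $h\equiv(c,\bar\mu)$.

**Step 4: conclusion.** We have shown that $\bar x+X=x+c$ and $\mu\equiv\bar\mu$. Varying $u$ in (4.3) gives
$$\operatorname{div}\big[D\Phi(\nabla u)+\partial_PF(x+c,\bar\mu,\nabla u)\big]=0.$$
The last $k$ components of $\mathsf M\bar h=\operatorname{av}[b]$ give $\bar\mu=\operatorname{av}[\partial_\mu F(x+c,\bar\mu,\nabla u)]$. Hence $\bar\mu$ and $u(\cdot-c)$ solve (2.3) on $\Omega+c$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^\infty$ boundary. Let $m\ge n^2+7n+4$, $f\in\mathbb R^m\setminus\{0\}$ and $\eta>0$. Then there is $V\in C_b^\infty(\mathbb R^{m\times n})$, with $\sup|V|+\sup|DV|<\eta$, such that*
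$$J(U)=\int_\Omega\Big(\tfrac12|\nabla U|^2+V(\nabla U)-f\cdot U\Big)\,dx$$
*has no critical point in $H_0^1(\Omega;\mathbb R^m)$. Equivalently, (2.1) has no solution.*

*Proof.* Choose $x_0$ and $R>0$ so that $\Omega_1=(\Omega-x_0)/R$ contains $B_1$. Apply Theorem 4.1 on $\Omega_1$ to the pair given by Lemma 3.3. We obtain $V_0\in C_b^\infty$ and a nonzero constant load $f_1$ for which (2.2) has no solution on $\Omega_1$. The number of components is
$$m_0=2n+3+n(n+5)=n^2+7n+3.$$
The substitution $U_1(x)=R^{-1}U(x_0+Rx)$ shows that there is no solution on $\Omega$ for $V_0$ and the load $f_0=f_1/R$.

For $s>0$, replacing $U$ by $sU$ shows that there is also no solution for $V_s(P)=s^2V_0(P/s)$ and the load $sf_0$. Choose $s$ so small that $\sup|V_s|+\sup|DV_s|<\eta$ and $s|f_0|<|f|$.

Add $m-m_0\ge1$ components on which $V_s$ does not depend. Give them constant loads such that the full load has length $|f|$. The first $m_0$ equations are unchanged, so the enlarged system has no solution. An orthogonal transformation of $\mathbb R^m$ takes its load to $f$ and preserves all the stated bounds. ∎

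For the problem (2.1), the projection algorithm of [6, Algorithm 3.1] reduces to
$$U_{j+1}=U_j-s\big(T(U_j)-f\big),\qquad j=0,1,2,\dots,\tag{4.9}$$
with a fixed step $s>0$. Its continuous counterpart is
$$\dot U=-(T(U)-f),\qquad\text{that is,}\qquad-\operatorname{div}\big(DW(\nabla U)+\nabla\dot U\big)=f.\tag{4.10}$$
This is the quasistatic Kelvin–Voigt system.

**Theorem 4.3.** *Let $\Omega$, $m$, $f$ and $V$ be as in Theorem 4.2, and let $U_0\in H$.*

(i) *If $0<s<2/\beta$, then the sequence (4.9) is bounded and $\|T(U_j)-f\|\to0$, but no subsequence converges in the norm of $H$.*

(ii) *The solution of (4.10) with $U(0)=U_0$ exists for all $t\ge0$, is bounded, and satisfies $\|T(U(t))-f\|\to0$ as $t\to\infty$. There is no sequence $t_j\to\infty$ along which it converges in norm.*

*Proof.* We have $J(U)\ge\frac14\|U\|^2-C$, and the gradient $T-f$ of $J$ is $\beta$-Lipschitz. Along (4.9),
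$$J(U_{j+1})\le J(U_j)-s\big(1-\tfrac12s\beta\big)\|T(U_j)-f\|^2.$$
Thus the sequence is bounded and its residuals are square summable.

The flow (4.10) is global because $T$ is Lipschitz continuous. The identity $\frac d{dt}J(U)=-\|T(U)-f\|^2$ shows that the orbit is bounded and its residual is square integrable. The residual is also Lipschitz continuous in time, so it tends to zero.

In either case, a norm limit of a subsequence would satisfy $T(U)=f$. Theorem 4.2 excludes this. ∎

**Remark 4.4.** Several restrictions in Theorem 4.2 are necessary.

(i) If $f=0$, then $U=0$ is a solution for every $V$.

(ii) If $n=1$, then $J$ has a minimizer for every $V\in C_b^\infty$ and every $f$, by the theorem of Cellina and Colombo [5].

(iii) Smallness in $C^1$ cannot be improved to smallness in $C^2$. If $\sup|D^2V|<1$, then $T$ is strongly monotone and (2.1) has a unique solution.

(iv) For each fixed $V\in C_b^\infty$, the energy has a minimizer for a dense set of loads in $H^{-1}(\Omega;\mathbb R^m)$ [8]. Nonexistence therefore cannot hold on a nonempty open set of such loads.

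**Remark 4.5.** We have not tried to minimize $m$. The proof does not decide whether the same phenomenon occurs for $m=n=3$, for functions of the symmetric strain, or for rank-one convex superpotentials.

## References

[1] E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, *Arch. Rational Mech. Anal.* **86** (1984), 125–145.

[2] D. Azagra and M. Cepedello Boiso, Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds, *Duke Math. J.* **124** (2004), 47–66.

[3] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego and P. J. Swart, On the dynamics of fine structure, *J. Nonlinear Sci.* **1** (1991), 17–70.

[4] J. M. Ball and R. D. James, Fine phase mixtures as minimizers of energy, *Arch. Rational Mech. Anal.* **100** (1987), 13–52.

[5] A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 97–106.

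[6] Y. J. Cho, Z. He, Y. F. Cao and N. J. Huang, Generalized strongly nonlinear implicit quasivariational inequalities, *J. Inequal. Pure Appl. Math.* **1**(2) (2000), Art. 15.

[7] B. Dacorogna and J. Moser, On a partial differential equation involving the Jacobian determinant, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 1–26.

[8] I. Ekeland and G. Lebourg, Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces, *Trans. Amer. Math. Soc.* **224** (1976), 193–216.

[9] G. Friesecke and J. B. McLeod, Dynamics as a mechanism preventing the formation of finer and finer microstructure, *Arch. Rational Mech. Anal.* **133** (1996), 199–247.

[10] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* **55** (1986), 257–266.

[11] J. Leray and J.-L. Lions, Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder, *Bull. Soc. Math. France* **93** (1965), 97–107.

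[12] M. Liao and B. Yan, Divergence-form equations admitting nowhere $C^1$ Lipschitz weak solutions, arXiv:2602.17012 (2026).

[13] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, *Ann. of Math.* **157** (2003), 715–742.

[14] Z. Naniewicz and P. D. Panagiotopoulos, *Mathematical Theory of Hemivariational Inequalities and Applications*, Marcel Dekker, New York, 1995.

[15] P. D. Panagiotopoulos and G. E. Stavroulakis, New types of variational principles based on the notion of quasidifferentiability, *Acta Mech.* **94** (1992), 171–194.

[16] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*, North-Holland, Amsterdam, 1977.
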